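# Sampling from a Converged Gradient Topology Can Speed Up a Streaming Auction Exponentially

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study a model of the auction that builds peer-to-peer live-streaming systems on the Gradient overlay. Each of $N$ nodes has at most $d$ upload slots, where $d\ge2$ is fixed, and gives them to the highest bidders. Nodes sample at constant rate and bid only at freshly sampled nodes that have the stream. Simulations have found Gradient sampling slightly faster than uniform sampling, and we prove that the gap can be exponential. With distinct bids and uniform sampling, at most $t^d\,\mathrm{polylog}\,N$ nodes receive any part of the stream by time $t\ge1$, with high probability. Reaching half of the nodes therefore takes time at least $N^{1/d}/\mathrm{polylog}\,N$. This holds for trees and meshes, and for every rule for changing parents at later samples, provided that each node bids at its first opportunity. For the greedy tree auction with exactly $d$ slots per node, the exponent is exact. The same auction serves every node in time $O(\log N)$ if it samples from an already converged gradient topology with suitable, geometrically growing levels.

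## I. INTRODUCTION

Many gossip-based systems discover neighbors through a service that returns uniformly random nodes. The Gradient overlay [3] offers a more informative service, since it links each node to nodes of equal or slightly higher utility. It has been applied to live streaming, where nodes bid for positions near the media source, and a full parent drops its lowest bidder when a better one arrives [4], [5]. The motivation given in [4] is that such markets converge slowly on random overlays.

Terelius et al. [1] determined when gossip converges to a gradient topology and estimated the time this takes. Terelius and Johansson [2] extended the analysis to churn. In both papers, the benefit of the topology for streaming is shown by experiment. The benefit reported in [1] is modest: playback stabilizes slightly earlier, and an earlier tree-based system switched parents 20% less often. This leaves open how large the benefit can be.

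The closest theoretical result suggests that it should be small. Zhu and Hajek [6, Prop. IV.1] consider nodes that have at least two slots, sample uniformly at rate one, and move to a free slot whenever this reduces their depth. They prove that all nodes are served in time $O(\log N)$. Their process is essentially the auction below with all bids equal, so that nobody is displaced. Displacement has been analyzed for preference-based matchings [7], but there the value of a partner does not depend on the partner's own links. We know of no earlier lower bound on the time that the streaming auction needs to deliver the stream. The highest bidder needs time of order $N$ to sample the source, but this concerns only its final position, and not when it is served.

In this paper, we show that displacement turns exponential growth into polynomial growth. With at most $d$ slots per node and distinct bids, uniform sampling reaches at most $t^d$ nodes by time $t$, up to logarithmic factors. The bound holds for all the *eager* auctions of Definition 3.1 (Theorem 4.1). For the greedy tree auction with exactly $d$ slots, we prove a matching bound for all bids, valid until $N/\mathrm{polylog}\,N$ nodes are reached (Theorem 4.2). Finally, we give converged gradient topologies on which this auction finishes in time $O(\log N)$ (Theorem 5.1 and Corollary 5.1). The time to build the overlay is not counted.

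Our weight argument is modeled on the additive martingales of branching random walks [8]. Trees of uniform products are familiar from binary search trees [9], and our count of free slots follows [6].

## II. PROBLEM SETUP

The network consists of a source $0$ and the nodes $\mathcal N=\{1,\dots,N\}$. Each $i\in\mathcal N$ has a fixed bid $b(i)$. Each node $h$, including the source, has $c_h\le d$ upload slots, where $d\ge2$ is a fixed integer.

A link leads from a child to a parent and occupies one of the parent's slots. There are no links at time $0$. The *depth* of a node is the length of its shortest directed path to the source, and the node is *served* if its depth is finite. Let $S(t)$ be the number of nodes served at time $t$, and let $R(t)$ be the number *reached*, that is, served at some time in $[0,t]$. Both counts include the source. The total service is
$$A(t)\triangleq\int_0^tS(s)\,ds .$$

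Let $G_v$ be the number of nodes whose bid is strictly greater than $b(v)$. The lower bound requires that ties are not too frequent.

**Assumption 1:** For a given $\varepsilon\in[0,1]$ and every $v\in\mathcal N$, at most $1+\varepsilon G_v$ nodes have the bid $b(v)$.

Distinct bids correspond to $\varepsilon=0$.

We write $\lambda=\ln N$ and take $N$ large. The letter $C$ denotes constants that depend only on $d$. *With high probability* (w.h.p.) means with probability tending to one as $N\to\infty$, uniformly in all parameters other than $d$.

## III. AUCTION DYNAMICS

When $i$ *bids* at $h$, it is added to the children of $h$. If $h$ now has more than $c_h$ children, it drops the one with the lowest bid, choosing the most recent in case of a tie. This may be $i$ itself. A dropped node keeps its own children. The whole update is instantaneous.

**Algorithm 1** (greedy tree auction). Each $i\in\mathcal N$ repeats the following steps.

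*Step 1.* Wait for the next sample $h$.

*Step 2.* If $\mathrm{depth}(h)+1<\mathrm{depth}(i)$, bid at $h$.

*Step 3.* If the bid is kept, leave the previous parent, if there is one.

We compare two sampling services. Under *uniform sampling*, each $i\in\mathcal N$ samples each $h\in\{0,\dots,N\}$ at the times of an independent Poisson process of rate $1/N$.

For *Gradient sampling*, each node has a utility $U(i)\in\{1,\dots,n\}$. Put $\Lambda_u=\{i\mid U(i)=u\}$ and $\Lambda_{n+1}=\{0\}$, and suppose that $m_u=|\Lambda_u|\ge1$. At the times of an independent rate-one Poisson process, a node of $\Lambda_u$ chooses $\Lambda_u$ or $\Lambda_{u+1}$ by a fair coin and samples a uniform member. The gradient topology of [1], with the source on top, provides this service. Each node knows its own level and one node of the next level, which it can ask for a sample.

A *contact* is a sample whose target is served at that moment. Our lower bound covers the following class of rules.

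*Definition 3.1:* An auction is *eager* if

1. a node bids only when it makes a contact, and only at the target of that contact (never at itself or at a current parent);
2. every node bids at its first contact;
3. a link ends only when the parent drops it as above, or when the child gives it up at one of its own contacts after the first.

The remaining decisions may depend on all bids, on the whole past and on independent randomness. A node may hold several parents. Algorithm 1 is eager.

## IV. ANALYSIS OF UNIFORM SAMPLING

### A. Polynomial Growth

*Theorem 4.1:* Consider an eager auction with uniform sampling under Assumption 1. If $T\ge1$ and $T^{d(1+\varepsilon)}\le N\lambda^{-12}$, then w.h.p.
$$R(T)+A(T)\le\lambda^2\,T^{d(1+\varepsilon)} .$$

We first explain where the exponent comes from. A node served for time $a$ has received about $a$ bids, and the best $d$ of them arrived at uniformly random times. The $(d-1)$th powers of its children's ages therefore sum to about $a^{d-1}$ on average. This suggests $S(t)\approx t^{d-1}$ and $A(t)\approx t^d$. The proof must also control the dropped nodes, which can return together with their subtrees.

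Set
$$\delta=\lambda^{-8},\quad K=\lceil\lambda^3\rceil,\quad B=2K\lambda^2T,\quad \rho=1-\frac1{2\lambda},$$
$$D=d(1+\varepsilon)+\frac1\lambda,\qquad \beta=\Big(1+\frac1\lambda\Big)D .$$
Since $T^2\le N\lambda^{-12}$, we have
$$BT/N=O(\lambda^{-7}),\qquad KT/N\le\delta,\qquad (KT)^2/N=O(\lambda^{-6}).\tag{1}$$

Define $\kappa(a)=\min\{1,D/a\}$, with $\kappa(0)=1$, and the weight
$$w(a)=\exp\Big(\big(1+\tfrac1\lambda\big)\int_0^a\kappa(s)\,ds\Big).$$
For $a\ge D$ it equals $(ea/D)^\beta$. Hence $w(a)$ is within constant factors of $(1+a)^\beta$, where $\beta\ge2$, and
$$w'(a)\le C(1+a)^{\beta-1},\qquad w(ra)\le r^\beta w(a)\ \ (r\ge1),\qquad w(T)\le CT^{d(1+\varepsilon)}.\tag{2}$$
Put $W(a)=w(a)$ for $a>0$, and $W(0)=0$.

The first lemma concerns an idealized link. For $v\in\mathcal N$, take independent Poisson processes of *unmarked* and *marked* points on $[0,T]$, with respective rates
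$$\mu_v=(1-\delta)(G_v-B)^+/N,\qquad \nu_v=\delta G_v/N .$$
They represent bids higher than $b(v)$, and a mark means that the bidder might leave. For $s\le a\le T$, consider the conditions

- **(C1)** the interval $(s,a]$ contains fewer than $d$ unmarked points;
- **(C2)** the interval $[0,a]$ contains fewer than $d$ unmarked points, or it contains a marked point.

Let $\xi_1(v,s)$ be the infimum of the $x\ge0$ for which (C1) fails at $a=s+x$, with $\inf\emptyset=\infty$. Let $\xi_0(v,s)$ be the infimum of the $x\ge0$ for which (C1) or (C2) fails.

*Lemma 4.1:* For $0\le y\le T$ and $f\in\{0,1\}$,
$$\frac1N\sum_{v\in\mathcal N}\int_0^y\mathbb E\,W\big(\min\{\xi_f(v,s),\,y-s\}\big)\,ds\le\rho\,C^f\,W(y).\tag{3}$$

*Proof:* For any $g>0$, at most $(1+\varepsilon)g+1$ nodes have $G_v<g$. This follows by applying Assumption 1 to the lowest bidder among them.

Let $\Gamma$ be a sum of $d$ independent standard exponential variables. An interval of length $a\in(0,T]$ has fewer than $d$ unmarked points with probability $\mathcal P\{\Gamma>\mu_va\}$. The inequality $\Gamma>\mu_va$ implies $G_v<g$, where $g=B+N\Gamma/((1-\delta)a)$. By (1),
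$$\frac1N\sum_v\mathcal P\{\Gamma>\mu_va\}\le\min\Big\{1,\ \frac{2B+1}N+\frac{d(1+\varepsilon)}{(1-\delta)a}\Big\}\le\kappa(a),\tag{4}$$
$$\frac1N\sum_v\frac{G_v}N\,\mathcal P\{\Gamma>\mu_va\}\le\min\Big\{1,\ \frac{\mathbb E[g(2g+1)]}{N^2}\Big\}\le\frac C{(1+a)^2}.\tag{5}$$
The final bounds also hold at $a=0$.

Assume $y>0$, and put $\varphi_f(s,x)=N^{-1}\sum_v\mathcal P\{\xi_f(v,s)>x\}$. The left side of (3) equals
$$\int_0^y\Big[\varphi_f(s,0)+\int_0^{y-s}w'(x)\,\varphi_f(s,x)\,dx\Big]ds.\tag{6}$$
By (4), $\varphi_1(s,x)\le\kappa(x)$. For $f=1$, the expression (6) is therefore at most $Cy(1+y)^{\beta-1}\le Cw(y)$.

If $\xi_0>x$, then either $[0,s+x]$ has fewer than $d$ unmarked points, or it has a marked point and (C1) holds. A marked point is present with probability at most $\nu_vy$, independently of (C1). Thus (4) and (5) give
$$\varphi_0(s,x)\le\kappa(s+x)+C\delta y\,(1+x)^{-2}.$$
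After substituting $a=s+x$, the first term contributes to (6) exactly
$$\int_0^y\kappa(a)w(a)\,da=\frac{w(y)-1}{1+1/\lambda}.$$
Since $\beta\ge2$, the second term contributes at most
$$C\delta y^2(1+y)^{\beta-2}\big(1+\ln(1+y)\big)\le C\delta\lambda\,w(y).$$
The sum is at most $\rho\,w(y)$. ∎

We now return to the auction. The *local time* of a node is the total time for which it has been served. Give every node $h$ an independent *stack*, which is a Poisson process on $[0,T]\times\mathcal N$ with intensity $ds/N$ for each sender. A point $(s,i)$ means that $i$ contacts $h$ when the local time of $h$ reaches $s$. This generates the contacts with the correct law. The other samples can be generated from independent randomness. Let $\mathcal E$ be the event that no stack has more than $\lambda^2T$ points. By the Poisson tail bound, $\mathcal E$ holds w.h.p.

Stop the process at
$$\sigma=\min\big\{T,\ \inf\{t\mid A(t)=\delta N\}\big\}.$$
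Let $L(v)$ be the local time of $v$ at $\sigma$, and let $r(v)$ be the number of contacts that $v$ has made by then.

The *length* of a link is the time before $\sigma$ during which it exists and its parent is served. For $v\ne0$ with $L(v)>0$, choose the longest link that $v$ has held as a child, breaking ties by creation time. Call it the *main link* of $v$, and call its parent $\pi(v)$. If it has length $\ell$ and was created at the parent's local time $s$, then
$$0<L(v)\le r(v)\,\ell,\qquad s+\ell\le L(\pi(v)).\tag{7}$$

A *chain* of length $k$ is a sequence $v_0,\dots,v_k$ with $\pi(v_j)=v_{j-1}$ for $1\le j\le k$. Its nodes are distinct, except that we allow $v_0=v_k$. In that case it is a *cycle*.

*Lemma 4.2:* Let $1\le k\le K$ and $0<z\le T$. Let $\mathcal C$ be either the set of chains of length $k$ with a prescribed $v_0$, or the set of cycles of length $k$. Then
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{\mathcal C:\ L(v_0)\le z}w(L(v_k))\Big]\le C\rho^k\,w(z).$$
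If the sum is restricted to chains with $r(v_j)\ge2$ for some $j\ge1$, the bound improves to $CK\delta\,\rho^kw(z)$.

*Proof:* *Step 1: fixing the links.* The main link of $v_j$ comes from a point $(s_j,v_j)$ in the stack of $v_{j-1}$, which we call stack $j$. These $k$ stacks are distinct.

We use the Mecke formula [10, Thm. 4.4]. It states that the expected sum of a nonnegative function over $k$-tuples of distinct Poisson points is the integral, against the intensity, of its expectation with those points inserted. We therefore fix $v_1,\dots,v_k$ and $s_1,\dots,s_k$, and insert the points $(s_j,v_j)$. At the end we sum over the $v_j$ and integrate against $\prod_j(ds_j/N)$. In both cases of the lemma, $v_0$ is determined.

Replace all the other stacks by one Poisson *pool* on $[0,\delta N]\times\mathcal N$, with the same intensity and independent of the $k$ stacks. The pool is read at a speed equal to the number of served owners of the other stacks, and each point is assigned to a uniformly chosen one of them. This preserves the law of the process. The pool lasts until $\sigma$ because $A(\sigma)\le\delta N$.

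*Step 2: bounding the links.* Put $V=\{v_1,\dots,v_k\}$. Let $p_j$ be the number of non-inserted points with sender $v_j$ in the $k$ stacks and the pool. Then $r(v_j)\le1+p_j$. For $i\notin V$, let $q_i$ be the number of points with sender $i$ in the $k$ stacks, and put $Y=\{i\notin V\mid q_i\ge2\}$. On $\mathcal E$ we have $|Y|+k\le B$.

Set $f_j=1$ if stack $j$ has a non-inserted point with sender in $Y\cup V$, and set $f_j=0$ otherwise. Call the points of the $k$ stacks with senders outside $Y\cup V$ *ordinary*. Mark an ordinary point if its sender occurs in the pool. An unmarked ordinary point, if it is used by time $\sigma$, is the only contact of its sender up to $\sigma$. By Definition 3.1, this sender bids and does not leave voluntarily.

Suppose that the inserted points create the main links, and let $\ell_j$ be their lengths. Consider the ordinary points of stack $j$ that outbid $v_j$, and a local time $a\in[s_j,s_j+\ell_j)$.

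Condition (C1) holds with $s=s_j$. Indeed, an unmarked higher bidder that arrives after $v_j$ cannot be dropped while the link of $v_j$ remains.

If $f_j=0$, then (C2) also holds. Otherwise all contacts in $[0,a]$ that outbid $v_j$ are ordinary and unmarked, and there are at least $d$ of them. Each one increases the number of children that outbid $v_j$, until such children fill all the slots. This leaves no slot for $v_j$.

Hence $\ell_j\le\eta_j$, where $\eta_j$ is defined from these points in the same way as $\xi_{f_j}(v_j,s_j)$. By (7) and induction, $L(v_j)\le y_j$, where
$$y_0=z,\qquad y_j=\min\Big\{T,\ (1+p_j)\min\{\eta_j,\,(y_{j-1}-s_j)^+\}\Big\}.\tag{8}$$
It therefore suffices to bound the expectation of $W(y_k)$ on the event $|Y|+k\le B$.

*Step 3: independence.* Sum over the possible values $Y_0$ of $Y$, and condition on all points with senders in $Y_0\cup V$. On the event $Y=Y_0$, these points determine every $p_j$ and $f_j$. This event requires $q_i\ge2$ for $i\in Y_0$, and $q_i\le1$ for the remaining senders.

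Under the second requirement, the ordinary points have distinct senders. They are therefore marked independently, each with probability $1-e^{-\delta}$. We obtain an upper bound by marking all ordinary points independently and then discarding the second requirement.

The ordinary points of the $k$ stacks now form independent marked Poisson processes. In stack $j$, the unmarked points that outbid $v_j$ have rate at least $\mu_{v_j}$, and the marked ones have rate at most $\nu_{v_j}$. Conditions (C1) and (C2) remain true when unmarked points are removed or marked points are added. Since (8) is monotone, we may replace the $\eta_j$ by independent variables with the laws of $\xi_{f_j}(v_j,s_j)$.

*Step 4: summation.* After summing over $Y_0$, the probability weight attached to a vector $(p_j,f_j)_{j\le k}$ depends neither on the $v_j$ nor on the $s_j$, by symmetry. Fix this vector, and extend the sum to all $(v_1,\dots,v_k)\in\mathcal N^k$. Applying (2) and Lemma 4.1 for $j=k,k-1,\dots,1$ gives the bound
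$$\rho^kw(z)\prod_jC^{f_j}(1+p_j)^\beta .$$

Put $p=\sum_jp_j$. Since $\sum_jf_j\le p+\sum_{i\in Y_0}q_i$, the product is at most $C_1^{\,p}\prod_{i\in Y_0}C_1^{\,q_i}$ for a constant $C_1$. The variables $p$ and $q_i$ are independent and Poisson. The mean of $p$ is at most $2K\delta$, and the mean of $q_i$ is $kT/N$. Averaging and summing over $Y_0$ therefore gives at most
$$\rho^kw(z)\;\mathbb E[C_1^{\,p}]\;\Big(1+\mathbb E[C_1^{\,q_i};\,q_i\ge2]\Big)^N .$$
The last factor is at most $\exp(C(KT)^2/N)\le C$ by (1), and $\mathbb E[C_1^{\,p}]\le C$.

In the restricted sum we have $p\ge1$, and $\mathbb E[C_1^{\,p};\,p\ge1]\le CK\delta$. ∎

*Proof:* (Theorem 4.1) Start at a node with $L(v)>0$ and apply $\pi$ repeatedly. Within $K$ steps we reach the source, enter a cycle, or obtain a chain of length $K$. We show that w.h.p. the last two outcomes never occur.

Since $w\ge1$, Lemma 4.2 with $z=T$ bounds the expected number of chains of length $K$ on $\mathcal E$ by
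$$C(N+1)\rho^Kw(T)\le CN^2e^{-\lambda^2/2}=o(1).$$

If $r(v)=1$, then (7) gives $L(v)<L(\pi(v))$ almost surely. Every cycle therefore contains a node with $r(v)\ge2$. Given a cycle, let $z$ be the smallest number of the form $\min\{2^i,T\}$, with $i\ge0$ an integer, that is at least $L(v_0)$. There are $O(\lambda)$ such numbers. Moreover, $w(z)\le Cw(L(v_k))$ because $v_k=v_0$. By the second part of Lemma 4.2, the expected number of cycles of length at most $K$ on $\mathcal E$ is at most
$$C\lambda\,K\delta\sum_{k\ge1}\rho^k=O(\lambda^{-3}).$$

Thus, w.h.p., every $v\neq0$ with $L(v)>0$ ends a chain of length less than $K$ that starts at the source. By Lemma 4.2, the expected total weight of these endpoints and the source, on $\mathcal E$, is at most $C\lambda\,w(T)$. Since $1+a\le Cw(a)$, Markov's inequality and (2) give, w.h.p.,
$$\sum_{v:\ L(v)>0}\big(1+L(v)\big)\le\lambda^2T^{d(1+\varepsilon)}\le N\lambda^{-10}<\delta N .$$
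In particular $A(\sigma)<\delta N$, so $\sigma=T$. The sum then equals $R(T)+A(T)$ almost surely. ∎

### B. Sharpness of the Exponent

We next show that no choice of bids makes the growth of Algorithm 1 slower, apart from logarithmic factors.

*Theorem 4.2:* Consider Algorithm 1 with uniform sampling, arbitrary bids, and $c_h=d$ for all $h$. If $T\ge1$ and $T^d\le N\lambda^{-12}$, then w.h.p.
$$R(T)\ge\lambda^{-3d}\,T^d .$$

Since $R(T)\ge1$, we may assume $T\ge\lambda^3$. Put $M=\lambda^{-2d}T^d$, and keep $K=\lceil\lambda^3\rceil$.

*Lemma 4.3:* Uniformly for $t\in[T/2,T]$, with $x=t/\lambda^2$,
$$\mathcal P\big\{A(T)<M,\ \ S(t)<x^{d-1}/(2\lambda)\big\}=o(1).$$

*Proof:* This time we index independent stacks by finite words of positive integers. The source uses the empty word. A node that first becomes a child through the $j$th point of stack $\omega$ uses stack $\omega j$.

*Step 1: a comparison tree.* We select a $d$-ary tree of words, each with an *age*. The root is the empty word and has age $t$. For a word of age $a$, select the $d$ points of its stack in $[0,a]$ with the highest bids, breaking ties in favor of earlier points. A selected point at position $s$ gives a child of age $a-s$.

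Make a second selection in which ties are broken at random. Given the senders, the positions of the points in $[0,a]$ are independent and uniform. The second selection therefore has positions $a(1-\theta_1),\dots,a(1-\theta_d)$, where the $\theta_i$ are independent and uniform on $[0,1]$. The two selections differ only at the lowest selected bid, where the first takes the earliest points. We can thus number the children so that child $i$ has age at least $a\theta_i$.

If $[0,a]$ has fewer than $d$ points, call the vertex *deficient*. In that case draw fresh uniform $\theta_i$, give the children ages $a\theta_i$, and continue with fictitious independent stacks.

In either case, conditionally on the stacks examined earlier, the $\theta_i$ are independent uniform variables. They are also independent of the multiset of senders in the whole stack, whose law does not depend on $a$.

Let $\mathcal T$ consist of the vertices for which the product of the $\theta$'s along the path from the root is at least $1/x$. All these vertices have age at least $\lambda^2$.

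*Step 2: its size.* Regard the standard exponential variables $-\ln\theta$ as travel times along the edges. Then $\mathcal T$ is the set of vertices visited by time $\ln x$. When $j$ vertices have been visited, the next is visited at rate $(d-1)j+1$. Solving the linear equation for the mean gives $\mathbb E|\mathcal T|\le2x^{d-1}$.

The time of the $J$th visit is a sum of independent exponential variables, with mean $(\ln J)/(d-1)+O(1)$ and variance $O(1)$. For $J=\lceil x^{d-1}/\lambda\rceil$, the mean is $\ln x-(\ln\lambda)/(d-1)+O(1)$, because $x\ge\lambda/2$. By Chebyshev's inequality, $|\mathcal T|\ge x^{d-1}/\lambda$ w.h.p.

Since $\mathbb E\,\theta^{2d}=1/(2d+1)$, the expected number of vertices of $\mathcal T$ at depth $K$ is at most $x^{2d}(d/(2d+1))^K=o(1)$. So w.h.p. all vertices of $\mathcal T$ have depth less than $K$.

*Step 3: defects.* Fix a vertex at depth $k<K$, and condition on values of the $\theta$'s along its path that place it in $\mathcal T$. Call it *defective* if one of the following events occurs.

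- One of its $k$ proper ancestors is deficient. This has probability at most $Ke^{-\lambda^2/2}$.
- Some sender occurs twice in the $k$ stacks of these ancestors. By the independence in Step 1, this has probability at most $(KT)^2/N$.
- One of the $k$ senders on its path makes a contact through another stack, by time $T$ and before $A$ reaches $M$. Given the $k$ stacks, the others are independent Poisson processes, of which a total length of at most $M$ is read. This has probability at most $KM/N$.

The total is $O(\lambda^{-6})$. By Step 2 and Markov's inequality, w.h.p. $\mathcal T$ has at least $x^{d-1}/(2\lambda)$ non-defective vertices.

*Step 4: service.* Suppose that $A(T)<M$. We claim that each word on the path to a non-defective vertex belongs to a node that is first served at time $t-a$, where $a$ is the age of the word, and that remains served until $t$.

This is true for the source. If it holds for one word, then the next selected point, at position $s$, is a contact made at time $t-a+s$. It is the only contact of its sender up to $T$, so the sender bids and never moves. Fewer than $d$ points in $[0,a]$ have priority over it, so it is not dropped by time $t$. This proves the claim.

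Different words belong to different nodes, and the lemma follows. ∎

*Proof:* (Theorem 4.2) By Lemma 4.3 and Markov's inequality, w.h.p. the event in the lemma occurs for at most half of the times $t\in[T/2,T]$. In that case $A(T)<M$ would imply
$$A(T)\ge\frac T4\cdot\frac1{2\lambda}\Big(\frac T{2\lambda^2}\Big)^{d-1}>M,$$
which is a contradiction. Hence $A(T)\ge M$ w.h.p.

The served nodes form a tree with $S-1$ links, so at least half of them have a free slot. While $R\le N/2$, new nodes are therefore reached at rate at least $S/4$. Measured against $A$, this rate is at least $1/4$. When $A$ reaches $M$, the count $R$ thus stochastically dominates the minimum of $N/2$ and a Poisson variable of mean $M/4$. Since $M\ge\lambda^d$, w.h.p. $R(T)\ge M/8\ge\lambda^{-3d}T^d$. ∎

## V. STREAMING WITH GRADIENT SAMPLING

Nodes can still be dropped under Gradient sampling. We show that the resulting damage moves only toward lower utilities and is repaired quickly.

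*Theorem 5.1:* Consider Algorithm 1 with Gradient sampling and arbitrary bids. Suppose that $c_h\ge2$ for all $h$, and that
$$m_u\le\lceil 3m_{u+1}/2\rceil,\qquad u=1,\dots,n.\tag{9}$$
Then, with probability at least $1-1/N$, every node $i$ is served at depth $n+1-U(i)$ from time $74n+32\ln N$ onward.

*Proof:* Call the source *settled*, and call a node of $\Lambda_u$ settled if its parent is a settled node of $\Lambda_{u+1}$. A link climbs at most one level. Hence a node of $\Lambda_u$ has depth at least $n+1-u$, with equality exactly when it is settled. It follows that settled nodes never bid. An unsettled node bids at every settled node of the next level that it samples.

Let $X_u$ be the number of unsettled nodes in $\Lambda_u$, with $X_{n+1}=0$. Note that (9) gives $m_u-1\le3m_{u+1}/2$ and $m_u\le2m_{u+1}$.

Suppose that $X_u\ge1$. A child of a settled node of $\Lambda_{u+1}$ is either a settled node of $\Lambda_u$ or an unsettled node of $\Lambda_{u+1}$. The number of settled nodes of $\Lambda_{u+1}$ with a free slot is thus at least
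$$m_{u+1}-X_{u+1}-\frac{m_u-1+X_{u+1}}2\ \ge\ \frac{m_{u+1}}4-\frac32X_{u+1}.$$
An unsettled node of $\Lambda_u$ samples each of them at rate $1/(2m_{u+1})$. It then settles without unsettling any other node. Since $X_u\le2m_{u+1}$, such moves have total rate at least
$$\tfrac18X_u-\tfrac32X_{u+1}.\tag{10}$$
This bound also holds when $X_u=0$.

Settled nodes become unsettled only when an unsettled $i\in\Lambda_u$ displaces a settled child of a settled node $h$. If $h\in\Lambda_{u+1}$, then $i$ settles in place of that child. If $h\in\Lambda_u$, then the child lies in $\Lambda_{u-1}$. In both cases, only counts $X_l$ with $l<u$ can increase, each by at most the number of settled descendants of $h$ in $\Lambda_l$.

For different $h$ in the same level, these sets of descendants are disjoint. The bids of $i$ therefore increase $X_l$ at expected rate at most
$$\frac{m_l}{2m_u}+\frac{m_l}{2m_{u+1}}\le\frac32\,2^{u-l}.\tag{11}$$

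Put $\Phi=\sum_{u=1}^n100^uX_u$. By (10) and (11), its drift is at most
$$\Big(-\frac18+\frac3{200}+\frac32\sum_{j\ge1}50^{-j}\Big)\Phi\le-\frac{\Phi}{16}.$$
Some node is therefore unsettled at time $t$ with probability at most $\mathbb E\,\Phi(t)\le100^nNe^{-t/16}$. At $t=74n+32\ln N$ this is at most $1/N$. Once all nodes are settled, no further bids occur. ∎

For the example, fix $\gamma\in(0,1/2]$ and fill the levels from the top. A level with $G$ nodes of $\mathcal N$ above it receives $1+\lfloor\gamma G\rfloor$ nodes, and the last level is truncated when the nodes run out. We call these the *$\gamma$-geometric levels*.

*Corollary 5.1:* Run Algorithm 1 with $c_h=d$ for all $h$. The following statements hold w.h.p.

1. Let the bids be distinct, and fill the $\tfrac12$-geometric levels in decreasing order of bid. Gradient sampling serves all nodes permanently from time $O(\log N)$. Uniform sampling has reached at most $N\lambda^{-10}$ nodes at time $(N\lambda^{-12})^{1/d}$.
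2. Let the levels be $\gamma$-geometric, and let $b=U$. Gradient sampling serves all nodes permanently from time $O(\gamma^{-1}\log N)$. Uniform sampling has reached at most $N\lambda^{-10}$ nodes at time $(N\lambda^{-12})^{1/(d(1+\gamma))}$.

*Proof:* Each complete level after the first multiplies the number of placed nodes by at least $1+\gamma$. Hence $n=O(\gamma^{-1}\log N)$. The top level has one node. If a level of size $m>\gamma G$ is followed by one of size $m'$, then $m'-1\le\gamma(G+m)<3m/2$. So (9) holds, and Theorem 5.1 applies.

Assumption 1 holds with $\varepsilon=0$ in the first case and with $\varepsilon=\gamma$ in the second, so Theorem 4.1 applies. ∎

*Remark 5.1:* The order $\log N$ is optimal for any service that is sampled at the times of rate-one Poisson clocks. Indeed, w.h.p. some node takes no sample before time $\tfrac12\ln N$.

*Remark 5.2:* The experiments in [1] draw bandwidths from ten values at random. Their top level is large, so Assumption 1 fails, and our results do not conflict with the small gap measured there. Theorem 4.1 also does not cover protocols that hand a displaced child directly to the newcomer, as the Insert operation of [6] does.

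## VI. CONCLUSIONS

We showed that the modest streaming advantage observed in [1] can be exponential when the number of slots is bounded and the gradient topology has already converged. With distinct bids and uniform sampling, every eager auction needs time at least $N^{1/d}/\mathrm{polylog}\,N$ to reach half of the nodes. For the greedy tree auction with $d$ slots per node, the number of nodes reached grows as $t^d$, up to logarithmic factors, until it is $N/\mathrm{polylog}\,N$. With Gradient sampling on geometric levels, the same auction finishes in logarithmic time.

Two questions remain open. The first is the exact time that uniform sampling needs to serve most nodes simultaneously, which may be much longer than the time to reach them. The second is how much of the gap survives when the overlay and the stream are built at the same time.

## REFERENCES

[1] H. Terelius, G. Shi, J. Dowling, A. Payberah, A. Gattami, and K. H. Johansson, "Converging an overlay network to a gradient topology," arXiv:1103.5678, 2011.

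[2] H. Terelius and K. H. Johansson, "Peer-to-peer gradient topologies in networks with churn," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 4, 2018.

[3] J. Sacha, "Exploiting heterogeneity in peer-to-peer systems using gradient topologies," Ph.D. thesis, Trinity College Dublin, 2009.

[4] A. H. Payberah, J. Dowling, F. Rahimian, and S. Haridi, "gradienTv: Market-based P2P live media streaming on the Gradient overlay," in *Proc. DAIS*, 2010.

[5] A. H. Payberah, J. Dowling, F. Rahimian, and S. Haridi, "Distributed optimization of P2P live streaming overlays," *Computing*, 2012, doi:10.1007/s00607-012-0195-y.

[6] J. Zhu and B. Hajek, "Tree dynamics for peer-to-peer streaming," arXiv:1308.1971, 2013.

[7] F. Mathieu, "Self-stabilization in preference-based systems," *Peer-to-Peer Netw. Appl.*, vol. 1, 2008.

[8] J. D. Biggins, "Martingale convergence in the branching random walk," *J. Appl. Probab.*, vol. 14, 1977.

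[9] L. Devroye, "A note on the height of binary search trees," *J. ACM*, vol. 33, 1986.

[10] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.
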